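\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\def\dom{{\rm dom}\,}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathbb{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Regular descriptions at infinity]{On the constraint sets that admit a regular description at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine which closed sets $S\subset\R^n$ can be written as $\{g\le 0\}$ with $0\notin\partial g(\infty)$, the basic sufficient condition for an error bound at infinity. When $g$ is required to be Lipschitz at infinity, these are exactly the sets that satisfy John's twisted cone condition outside a ball. More precisely, the ratio of the smallest to the largest norm in $\partial g(\infty)$ has a maximum over all such $g$, and this maximum equals the John constant of $S$ at infinity. We also show that a semialgebraic set has semialgebraic descriptions arbitrarily close to optimal, but possibly no optimal one. The corresponding questions for lower semicontinuous descriptions and at finite points are answered as well.
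\end{abstract}

\maketitle

\section{Introduction}

Let a nonempty constraint set be given by
\begin{equation}\label{system}
S=\{x\in\Omega\;:\;g(x)\le 0\},
\end{equation}
where $\Omega\subset\R^n$ is closed and $g\colon\R^n\to\overline\R:=\R\cup\{\infty\}$ is lower semicontinuous (l.s.c.). Following Tuyen \cite{Tuyen}, this system has an \emph{error bound at infinity} if, for some $\alpha,R>0$,
\[
d(x;S)\le\alpha[g(x)]_+\quad\text{whenever } x\in\Omega,\ \|x\|>R.
\]
This is the part of Hoffman's global error bound \cite{Hoffman} that concerns distant points. By \cite[Theorem 3.1]{Tuyen}, it holds if
\begin{equation}\label{CQ}
\partial^\infty g(\infty)\cap(-N(\infty;\Omega))=\{0\}
\quad\text{and}\quad
0\notin\partial g(\infty)+N(\infty;\Omega),
\end{equation}
where the subdifferentials and the normal cone at infinity are those of Kim, Nguyen and Pham \cite{KNP}. A directional variant was later given in \cite{KTN}. For $\Omega=\R^n$, condition \eqref{CQ} reduces to $0\notin\partial g(\infty)$, and we then call $g$ \emph{regular at infinity}. If $g$ is also Lipschitz at infinity, this is the qualification of Mangasarian--Fromovitz type that yields multipliers at infinity in \cite{KNP}.

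It is remarked in \cite{Tuyen} that the last two assumptions are restrictive. They are, however, assumptions on $g$, and one is free to replace $g$ by any other function with the same feasible set. The error bound alone says nothing about $S$, since the distance function $d(\cdot;S)$ always has one. But the distance function to an unbounded set is never regular at infinity. We therefore ask: \emph{which sets have a description that is regular at infinity, and how well conditioned can such a description be?}

For the Clarke subdifferential at a finite point, the answer to the first question is classical. The sublevel sets of Lipschitz functions at Clarke noncritical points are locally the epigraphs of Lipschitz functions; see Rockafellar \cite{Rock}, and Cornet and Czarnecki \cite{CC} and Czarnecki and Thibault \cite{CT} for global representations. The limiting subdifferential is smaller and allows many more sets. As far as we know, these have not been identified, either at infinity or at a finite point.

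We show that the answer is the twisted cone condition of John \cite{John} and Martio and Sarvas \cite{MS}, in the form with center at infinity studied in \cite{NV,SZ}. Let $J(\infty;S)$ be the supremum of all $\sigma$ such that every distant point of $S$ is the origin of a $1$-Lipschitz path $\gamma$ with $\gamma(t)+\sigma t\B\subset S$ for all $t\ge0$. Our main result is the identity
\begin{equation}\label{identity}
\max_{g}\ \frac{\min\{\|u\|\;:\;u\in\partial g(\infty)\}}{\max\{\|u\|\;:\;u\in\partial g(\infty)\}}=J(\infty;S),
\end{equation}
valid for every closed unbounded set $S\ne\R^n$. Here $g$ ranges over the functions that are Lipschitz at infinity and satisfy $S=\{g\le0\}$, and $0/0:=0$. It follows that $1/J(\infty;S)$ is the best constant that a $1$-Lipschitz description can approach in an error bound at infinity valid for all right-hand sides. It also follows that the class of sets in question is invariant under quasiconformal maps. For sets definable in an o-minimal structure, we prove that \eqref{identity} remains true for definable $g$, with a supremum in place of the maximum. For semialgebraic $g$, this supremum need not be attained.

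Several of our tools come from elsewhere. Paths of descent under a slope condition are standard \cite{DIL}, as is the link between slopes and error bounds \cite{AC}. Lifted curves were used to restrict the level sets of Lipschitz quotient mappings in \cite{JLPS,Rand}, and our proof of the inequality ``$\le$'' in \eqref{identity} is in the same spirit. The envelope used for the converse is a smallest Lyapunov function in the sense of Aubin \cite{Aubin}; see also \cite{BI}. The definable result is analogous to the approximation of geodesic distances by Kurdyka and Orro \cite{KO}.

Section \ref{sec2} collects the facts we need on subdifferentials and descent paths. Section \ref{sec3} proves \eqref{identity} and its consequences, and characterizes the sets covered by the general condition \eqref{CQ}. Section \ref{sec4} treats definable sets, and Section \ref{sec5} treats finite points.

\section{Preliminaries}\label{sec2}

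We use the Euclidean norm on $\R^n$, with closed unit ball $\B$, and write $\B_R:=R\B$ and $[a]_+:=\max\{a,0\}$. The distance from $x$ to a set $D$ is $d(x;D)$, with $d(x;\emptyset)=\infty$. The indicator function of $D$ is $\delta_D$.

\subsection{Subdifferentials at infinity}
The Fr\'echet subdifferential, the limiting subdifferential and the limiting normal cone are denoted by $\widehat\partial g(x)$, $\partial g(x)$ and $N(x;\Omega)$; see \cite{RW}.

\begin{definition}[{see \cite{KNP,Tuyen}}]
Let $g\colon\R^n\to\overline\R$ be l.s.c.\ with unbounded domain, and let $\mathcal N:=\Limsup_{x\to\infty}N((x,g(x));\mathrm{epi}\,g)$. Put
\[
\partial g(\infty):=\{u\;:\;(u,-1)\in\mathcal N\},\qquad
\partial^\infty g(\infty):=\{u\;:\;(u,0)\in\mathcal N\}.
\]
For a closed unbounded set $\Omega$, put $N(\infty;\Omega):=\partial\delta_\Omega(\infty)$. A real-valued l.s.c.\ function is \emph{Lipschitz at infinity} if it is Lipschitz outside some ball.
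\end{definition}

\begin{proposition}[{see \cite[Propositions 4.4, 4.9 and 5.2]{KNP}}]\label{known}
For $g$ and $\Omega$ as above, the following hold.
\begin{enumerate}[{\rm (i)}]
\item $\partial g(\infty)=\Limsup_{x\to\infty}\partial g(x)=\Limsup_{x\to\infty}\widehat\partial g(x)$.
\item If $\Omega\cap\dom g$ is unbounded and the first condition in \eqref{CQ} holds, then $\partial(g+\delta_\Omega)(\infty)\subset\partial g(\infty)+N(\infty;\Omega)$.
\item If $g$ is Lipschitz at infinity, then $\partial g(\infty)$ is nonempty and compact.
\end{enumerate}
\end{proposition}

By (i), the set $\partial g(\infty)$ is closed, and
\begin{equation}\label{liminf}
d(0;\partial g(\infty))=\liminf_{x\to\infty}d(0;\partial g(x))=\liminf_{x\to\infty}d(0;\widehat\partial g(x)).
\end{equation}

\begin{remark}\label{lip}
Let $g$ be Lipschitz at infinity with $\partial g(\infty)\subset\B$, and let $L>1$. The subgradients at distant points are bounded, so (i) gives $\partial g(x)\subset\B_L$ for all $x$ of large norm. By \cite[Theorem 9.13]{RW}, there is $R$ such that $g$ is $L$-Lipschitz on every convex subset of $\{x:\|x\|\ge R\}$.
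\end{remark}

\subsection{Descent paths}
A \emph{path from $x$} is a $1$-Lipschitz map $\gamma\colon[0,\infty)\to\R^n$ with $\gamma(0)=x$. We say that $g$ \emph{descends at rate $\sigma>0$} at $x\in\dom g$ if some path from $x$ satisfies
\begin{equation}\label{descent}
g(\gamma(t))\le g(x)-\sigma t
\end{equation}
for all small $t\ge0$. In that case the definition of $\widehat\partial g$ gives
\begin{equation}\label{lower}
\|u\|\ge\sigma\quad\text{for all }u\in\widehat\partial g(x).
\end{equation}
The first part of the next lemma is a standard converse (cf.\ \cite{DIL}).

\begin{lemma}\label{paths}
Let $g\colon\R^n\to\overline\R$ be l.s.c.\ and let $\sigma>0$.
\begin{enumerate}[{\rm (i)}]
\item If $x\in\dom g$ and $d(0;\partial g(y))>\sigma$ for all $y\in x+\B_r$, then some path from $x$ satisfies \eqref{descent} for $t\in[0,r]$.
\item If $\dom g$ is unbounded and $\sigma<d(0;\partial g(\infty))$, then there is $R$ such that every $x\notin\B_R$ with $g(x)\le0$ is the origin of a path satisfying \eqref{descent} for all $t\ge0$.
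\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix an integer $k\ge1$ and put $y_0:=x$. For $0\le i<k$, let $y_{i+1}$ minimize $g+\sigma\|\cdot-y_i\|$ on $y_i+\B_{r/k}$. If $y_{i+1}$ were interior to this ball, Fermat's rule and the sum rule would give $d(0;\partial g(y_{i+1}))\le\sigma$. Hence $\|y_{i+1}-y_i\|=r/k$ and $g(y_{i+1})\le g(y_i)-\sigma r/k$. Let $\gamma_k$ be the piecewise affine path with $\gamma_k(ir/k)=y_i$ that is constant after time $r$. A subsequence of $(\gamma_k)$ converges uniformly. Its limit satisfies \eqref{descent} on $[0,r]$ because $g$ is l.s.c.

(ii) By \eqref{liminf}, there is $R_0$ with $d(0;\partial g(y))>\sigma$ for $y\notin\B_{R_0}$. Choose $C>0$ with $g\ge-C$ on $\B_{R_0+1}$, and put $R:=R_0+1+C/\sigma$. Let $\|x\|>R$ and $g(x)\le0$, and suppose that $\gamma$ has been constructed on $[0,j]$ for an integer $j\ge0$. If $\gamma(j)\in\B_{R_0+1}$, then $j>C/\sigma$ and $g(\gamma(j))<-C$, which is impossible. So (i) extends $\gamma$ to $[0,j+1]$.
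\end{proof}

Call a nonempty family $\Gamma$ of paths \emph{stable} if it is closed under translations $\gamma\mapsto\gamma+v$, under taking tails $\gamma\mapsto\gamma(s+\cdot)$, and under locally uniform limits. The family of all paths is stable. The following construction (cf.\ \cite{Aubin,BI}) produces functions with a prescribed rate of descent.

\begin{lemma}\label{envelope}
Let $\Gamma$ be stable, $\varphi\colon\R^n\to\overline\R$ be l.s.c., and $\sigma>0$. Define the \emph{$\sigma$-envelope} of $\varphi$ with respect to $\Gamma$ by
\[
f(x):=\inf_{\gamma\in\Gamma,\ \gamma(0)=x}\ \sup_{t\ge0}\,\big[\varphi(\gamma(t))+\sigma t\big].
\]
Then $f$ is l.s.c.\ and $f\ge\varphi$. Every $x\in\dom f$ is the origin of a path with $f(\gamma(t))\le f(x)-\sigma t$ for all $t\ge0$. If $\varphi$ is $1$-Lipschitz and $\dom f\ne\emptyset$, then $f$ is finite and $1$-Lipschitz.
\end{lemma}

\begin{proof}
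Denote the supremum by $\Phi(\gamma)$. Taking $t=0$ gives $f\ge\varphi$. The functional $\Phi$ is l.s.c.\ for locally uniform convergence, and the paths of $\Gamma$ with origin in a given compact set form a compact family. Hence the infimum is attained and $f$ is l.s.c. For a minimizing path from $x$,
\[
f(\gamma(t))\le\Phi(\gamma(t+\cdot))\le\Phi(\gamma)-\sigma t=f(x)-\sigma t.
\]
If $\varphi$ is $1$-Lipschitz, then $\Phi(\gamma+v)\le\Phi(\gamma)+\|v\|$, and so $f(x+v)\le f(x)+\|v\|$ for all $x$ and $v$.
\end{proof}

When no family is mentioned, envelopes are taken with respect to all paths.

\section{Descriptions that are regular at infinity}\label{sec3}

A \emph{description} of a closed set $S\subset\R^n$ is an l.s.c.\ function $g\colon\R^n\to\overline\R$ with $S=\{g\le0\}$. A nonempty bounded $S$ has the description $d(\cdot;S)$, and $\R^n$ has the description $-\|\cdot\|$. Both are Lipschitz and regular at infinity. In this section and the next, we therefore assume that \emph{$S$ is closed, unbounded and different from $\R^n$}. We write
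\[
\rho(x)=\rho_S(x):=d(x;\R^n\setminus S).
\]

\begin{definition}
A path $\gamma$ is a \emph{$\sigma$-John path} if $\rho(\gamma(t))\ge\sigma t$ for all $t\ge0$. The \emph{John constant of $S$ at infinity}, denoted by $J(\infty;S)$, is the supremum of all $\sigma\ge0$ for which there is $R$ such that every point of $S\setminus\B_R$ is the origin of a $\sigma$-John path.
\end{definition}

Since $\rho$ is $1$-Lipschitz, $0\le J(\infty;S)\le1$. Our normalization is the reciprocal of the one in \cite{NV,SZ}. All the descriptions constructed below have the following form.

\begin{lemma}\label{describe}
Let $f\colon\R^n\to\overline\R$ be l.s.c.\ with $f\ge0$ outside $S$. Then
\begin{equation}\label{gf}
g:=d(\cdot;S)+\min\{f,0\}
\end{equation}
is a real-valued description of $S$ with the following properties.
\begin{enumerate}[{\rm (i)}]
\item Outside $S$, the function $g$ equals $d(\cdot;S)$ and descends at rate $1$.
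\item If $x\in S$, $f(x)\le0$ and $f(y)<f(x)$, then $g(x)=f(x)$ and $g(y)=f(y)$. Thus a descent path for $f$ from such a point $x$ is one for $g$, with the same rate.
\item If $L\ge1$ and $f$ is $L$-Lipschitz on an open convex set $U$, then so is $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ is l.s.c., equals $\min\{f,0\}$ on $S$, and equals $d(\cdot;S)>0$ elsewhere. For (i), move toward a nearest point of $S$. For (ii), note that $f(y)<0$ forces $y\in S$. In (iii), only a pair $x\in U\cap S$, $y\in U\setminus S$ needs attention. Let $z$ be the last point of the segment $[x,y]$ in $S$. By continuity $f(z)\ge0$, so $g(z)=0$. Therefore $|g(x)-g(y)|\le L\|x-z\|+\|z-y\|\le L\|x-y\|$.
\end{proof}

We can now prove the main result. Since a description may be multiplied by a positive constant, it is equivalent to \eqref{identity}.

\begin{theorem}\label{main}
For every $\sigma>0$, the following are equivalent:
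\begin{enumerate}[{\rm (i)}]
\item $S$ has a description $g$ that is Lipschitz at infinity and satisfies
\[
\sigma\le\|u\|\le1\quad\text{for all }u\in\partial g(\infty);
\]
\item $\sigma\le J(\infty;S)$.
\end{enumerate}
The function in {\rm (i)} can be chosen Lipschitz on $\R^n$. In particular, $S$ has a description that is Lipschitz and regular at infinity if and only if $J(\infty;S)>0$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Fix $0<\kappa<\sigma$, and choose $L>1$ and $\tau$ with $L\kappa<\tau<\sigma$. By Remark \ref{lip}, there is $R_0$ such that $g$ is $L$-Lipschitz on convex subsets of $\{y:\|y\|\ge R_0\}$. By Lemma \ref{paths}(ii), every $x\in S$ of large norm is the origin of a path with $g(\gamma(t))\le-\tau t$ for all $t\ge0$. Put $D_t:=\gamma(t)+\kappa t\B$.

Suppose that $D_t$ meets $\B_{R_0}$, and let $z$ be the point of $\B_{R_0}$ nearest to $\gamma(t)$. Either $z=\gamma(t)$, or the segment $[z,\gamma(t)]$ lies in $\{y:\|y\|\ge R_0\}$. In both cases $g(z)\le-(\tau-L\kappa)t$. Moreover, $\|x\|\le R_0+(1+\kappa)t$. Hence
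\[
\min_{\B_{R_0}}g\le-\frac{\tau-L\kappa}{1+\kappa}\,(\|x\|-R_0),
\]
which fails when $\|x\|$ is large. For such $x$, therefore, every $D_t$ misses $\B_{R_0}$. Then $g\le-(\tau-L\kappa)t\le0$ on $D_t$, so $D_t\subset S$ and $\gamma$ is a $\kappa$-John path. Letting $\kappa\uparrow\sigma$ gives (ii).

(ii)$\Rightarrow$(i). We construct envelopes with rates below $\sigma$ and join them across suitably chosen annuli.

\emph{Step 1. Envelopes.} Take $0<\tau_1<\tau_2<\cdots$ with $\tau_k\to\sigma$, and let $f_k$ be the $\tau_k$-envelope of $-\rho$. Since $\tau_k<J(\infty;S)$, we have $f_k\le0$ on $S$ outside some ball. By Lemma \ref{envelope}, $f_k$ is $1$-Lipschitz and descends at rate $\tau_k$ everywhere. Clearly $-\rho\le f_k\le f_{k+1}$.

\emph{Step 2. Scales at which consecutive envelopes are close.} The functions $f_k(s\,\cdot)/s$ are $1$-Lipschitz, and their values at $0$ tend to $0$ as $s\to\infty$. By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a sequence $s_j\to\infty$ such that, for every $k$, the functions $f_k(s_j\,\cdot)/s_j$ converge uniformly on $\B_3$ to some $F_k$. The $F_k$ are $1$-Lipschitz, vanish at $0$, and are nondecreasing in $k$. Hence they converge uniformly on $\B_3$, and
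\[
\epsilon_k:=\frac1k+\max_{\B_3}\,(F_{k+1}-F_k)\to0.
\]
Choose $r_k$ inductively among the $s_j$, so large that $r_k>3r_{k-1}$ for $k\ge2$, and
\begin{equation}\label{scales}
f_{k+1}-f_k\le\epsilon_kr_k\ \text{ on }\B_{3r_k},\qquad f_{k+1}\le0\ \text{ on }S\setminus\B_{r_k}.
\end{equation}

\emph{Step 3. Gluing.} Put
\[
p_k(x):=\min\big\{f_k(x)+\epsilon_k[\|x\|-r_k]_+,\ f_{k+1}(x)\big\}.
\]
This function is $(1+\epsilon_k)$-Lipschitz and satisfies $f_k\le p_k\le f_{k+1}$. If $\epsilon_k<\tau_k$, it descends at rate $\tau_k-\epsilon_k$ everywhere, because both terms of the minimum do. Furthermore, $p_k=f_k$ on $\B_{r_k}$, and by \eqref{scales}, $p_k(x)=f_{k+1}(x)$ when $2r_k\le\|x\|\le3r_k$.

Let $A_1:=\{x:\|x\|<3r_1\}$ and $A_k:=\{x:2r_{k-1}<\|x\|<3r_k\}$ for $k\ge2$. These open sets cover $\R^n$, only consecutive ones meet, and $p_k=f_{k+1}=p_{k+1}$ on $A_k\cap A_{k+1}$. So we may define $f:=p_k$ on $A_k$. The function $f$ is Lipschitz on $\R^n$, and $f\ge-\rho$. If $x\in S$ and $r_k<\|x\|\le r_{k+1}$, then $f(x)\le f_{k+1}(x)\le0$. Thus $f\le0$ on $S\setminus\B_{r_1}$.

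Define $g$ by \eqref{gf}. By Lemma \ref{describe} and \eqref{lower}, $g$ is a Lipschitz description of $S$, and for all large $k$,
\[
\tau_k-\epsilon_k\le\|u\|\le1+\epsilon_k\quad\text{whenever }x\in A_k,\ u\in\widehat\partial g(x).
\]
Proposition \ref{known}(i) now gives (i).
\end{proof}

The following two examples illustrate Theorem \ref{main}.

\begin{example}\label{convex}
Let $S$ be convex, with recession cone $K$. Then
\[
J(\infty;S)=\max\{\sigma\ge0\;:\;v+\sigma\B\subset K\text{ for some }v\in\B\}.
\]
Indeed, such a vector $v$ gives the $\sigma$-John path $x+tv$ from any $x\in S$. Conversely, if $\sigma>0$ and $\gamma$ is a $\sigma$-John path, then every cluster point $v$ of $\gamma(t)/t$ as $t\to\infty$ satisfies $v+\sigma\B\subset K$. So $J(\infty;S)$ extends Goffin's condition measure of a cone \cite{Goffin} to nonconvex sets. For instance, $x_1^2-x_2$ is regular at infinity, but no description of $\{x\in\R^2:x_1^2\le x_2\}$ is both Lipschitz and regular at infinity.
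\end{example}

\begin{example}
The Lipschitz function $g(x):=1-|x_2|-d(x_1;4\Z)$ descends at rate $1$ everywhere, along vertical lines. It describes the plane with an infinite row of open squares removed. This set has $J(\infty;S)\ge1/\sqrt2$. Every continuous description of it has a local maximum in each square. Hence no $C^1$ description is regular at infinity.
\end{example}

We next express the John constant in terms of error bounds. We use the conventions $\inf\emptyset=\infty$ and $1/0=\infty$.

\begin{corollary}\label{eb}
Consider all $\alpha>0$ for which there are a $1$-Lipschitz description $g$ of $S$ and $R>0$ such that
\begin{equation}\label{ueb}
d(x;\{g\le b\})\le\alpha[g(x)-b]_+\quad\text{for all }b\in\R\text{ and }x\notin\B_R.
\end{equation}
The infimum of these numbers $\alpha$ is $1/J(\infty;S)$.
\end{corollary}

\begin{proof}
Assume \eqref{ueb} and let $x\notin\B_R$. For each $s>0$ there is $y$ with $\|y-x\|\le\alpha s$ and $g(y)\le g(x)-s$. Hence $\|u\|\ge1/\alpha$ for all $u\in\widehat\partial g(x)$, and Theorem \ref{main} gives $1/\alpha\le J(\infty;S)$.

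Conversely, let $0<\tau<J(\infty;S)$, so that $\tau<1$. Let $f$ be the $\tau$-envelope of $-\rho$, and define $g$ by \eqref{gf}. Choose $R_0$ with $f\le0$ on $S\setminus\B_{R_0}$, and fix $x_0\in S\setminus\B_{R_0}$. By Lemmas \ref{envelope} and \ref{describe}, $g$ is $1$-Lipschitz, and the inequality in \eqref{ueb} holds with $\alpha=1/\tau$ at all points of $S\setminus\B_{R_0}$.

Now let $x\notin S$ and $b<g(x)$, and let $p$ be a point of $S$ nearest to $x$. If $b\ge0$, moving toward $p$ gives $d(x;\{g\le b\})\le g(x)-b$. If $b<0$ and $\|p\|>R_0$, passing through $p$ gives $d(x;\{g\le b\})\le g(x)+|b|/\tau$. If $b<0$ and $\|p\|\le R_0$, then $g(x)\ge\|x\|-R_0$, and passing through $x_0$ gives
\[
d(x;\{g\le b\})\le g(x)+R_0+\|x_0\|+|b|/\tau.
\]
In all three cases the bound is at most $(g(x)-b)/\tau$ once $\|x\|$ exceeds a constant independent of $b$.
\end{proof}

Recall that a homeomorphism $F$ of $\R^n$ is \emph{quasisymmetric} if there is a homeomorphism $\eta$ of $[0,\infty)$ such that
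\[
\|a-y\|\le s\|b-y\|\quad\Longrightarrow\quad\|F(a)-F(y)\|\le\eta(s)\|F(b)-F(y)\|.
\]
The inverse is then quasisymmetric too. For $n\ge2$, these maps are the quasiconformal homeomorphisms of $\R^n$; see \cite[Chapters 10 and 11]{Heinonen}. Composition with such a map preserves neither the Lipschitz property nor regularity at infinity. Nevertheless, the following holds.

\begin{corollary}
Let $F$ be a quasisymmetric homeomorphism of $\R^n$. Then $S$ has a description that is Lipschitz and regular at infinity if and only if $F(S)$ has one.
\end{corollary}

\begin{proof}
By Theorem \ref{main} and symmetry, it suffices to turn a $\sigma$-John path $\gamma$ from $x$ into a $\sigma'$-John path for $F(S)$ from $F(x)$, where $\sigma>0$ and $\sigma'>0$ is independent of $x$. We follow the classical argument for John domains \cite{MS,NV}.

Put $\beta:=F\circ\gamma$ and $\rho':=\rho_{F(S)}$. For $s\le t$ and $b\notin S$, we have $\|\gamma(s)-\gamma(t)\|\le t\le\|b-\gamma(t)\|/\sigma$. Hence $\|\beta(s)-\beta(t)\|\le\eta(1/\sigma)\rho'(\beta(t))$. With $c:=1/(2\eta(1/\sigma))$, this gives
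\[
\rho'(\beta(t))\ge c\,\|\beta(s)-F(x)\|\quad\text{for }0\le s\le t.
\]
For $j\in\Z$, let $t_j$ be the first time at which $\|\beta(t)-F(x)\|=2^j$. The set $\beta([t_j,t_{j+1}])$ lies in $F(x)+2^{j+1}\B$, and $\rho'\ge c2^j$ on it. Join $\beta(t_j)$ to $\beta(t_{j+1})$ by a chain of points of this set with steps at most $c2^j$, using as few points as possible. Nonconsecutive points are more than $c2^j$ apart, so the number of points is bounded in terms of $n$ and $c$. The polygon through them has length at most $C2^j$, with $C=C(n,c)$, and $\rho'\ge c2^{j-1}$ on it. The concatenation of these polygons, parametrized by arc length from $F(x)$, is a $c/(4C)$-John path.
\end{proof}

Finally, we drop the Lipschitz requirement and allow an arbitrary set $\Omega$. The next result identifies all the sets to which \cite[Theorem 3.1]{Tuyen} can be applied.

\begin{theorem}\label{lsc}
The following are equivalent:
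\begin{enumerate}[{\rm (i)}]
\item $S$ has the form \eqref{system} for some closed set $\Omega$ and l.s.c.\ function $g$ satisfying \eqref{CQ};
\item $S$ has a real-valued description that is regular at infinity;
\item there are $R>0$ and $\omega\colon[0,\infty)\to[0,\infty)$, with $\omega(t)\to\infty$ as $t\to\infty$, such that every point of $S\setminus\B_R$ is the origin of a path in $S$ with $\|\gamma(t)\|\ge\omega(t)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii)$\Rightarrow$(i), take $\Omega=\R^n$.

(i)$\Rightarrow$(iii). By Proposition \ref{known}(ii), the description $G:=g+\delta_\Omega$ is regular at infinity. For some $\sigma>0$, Lemma \ref{paths}(ii) gives paths with $G(\gamma(t))\le-\sigma t$ from all distant points of $S$. These paths lie in $S$. Take $\omega(t):=d(0;\{G\le-\sigma t\})$, which tends to infinity because $G$ is bounded below on every ball.

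(iii)$\Rightarrow$(ii). The function $r\mapsto\sup(\{0\}\cup\{t:\omega(t)\le r\})$ is finite and nondecreasing on $[0,\infty)$, so it has a continuous majorant $\psi$. Along the paths in (iii) we have $\psi(\|\gamma(t)\|)\ge t$. Hence the $1$-envelope $f$ of $\delta_S-\psi(\|\cdot\|)$ satisfies $f\le0$ on $S\setminus\B_R$, while $f=\infty$ outside $S$. By Lemmas \ref{envelope} and \ref{describe}, the description \eqref{gf} descends at rate $1$ at every point outside $\B_R$. It is regular at infinity by \eqref{liminf} and \eqref{lower}.
\end{proof}

\begin{remark}
If \eqref{CQ} holds with $g$ Lipschitz at infinity, then $0\notin\partial g(\infty)$. So $S=\Omega\cap T$, where $T:=\{g\le0\}$ either equals $\R^n$ or has $J(\infty;T)>0$. We do not characterize the sets that arise in this way for a prescribed $\Omega\ne\R^n$.
\end{remark}

\section{Definable descriptions}\label{sec4}

In this section, ``definable'' refers to a fixed o-minimal structure on the real field, for example the semialgebraic sets. We use two standard facts; see \cite{DM}. First, the fibers of a definable set have a uniformly bounded number of connected components. Second, a positive semialgebraic function of $z$ is asymptotic to $cz^q$ as $z\to\infty$, for some $c>0$ and some rational $q$.

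The envelope in Lemma \ref{envelope} is an infimum over an infinite-dimensional family, so there is no reason for it to be definable. We replace this family by a finite-dimensional one. Let $\Gamma_N$ be the set of paths that are affine on each of at most $N$ intervals covering $[0,\infty)$. A John path may change direction at infinitely many scales, and these scales depend on its origin. The next lemma shows that a bounded number of changes is enough.

\begin{lemma}\label{polygon}
Let $S$ be definable and $0<\tau<\sigma$. There is $N$ such that every point that is the origin of a $\sigma$-John path is also the origin of a $\tau$-John path in $\Gamma_N$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $\sigma-5\eta\ge\tau(1+\eta)(1+3\eta)$, and put $q:=1+\eta$. Let $W\subset\B$ be a finite set such that every point of $\B$ is within $\eta^2$ of $W$. Make $W$ a directed graph by writing
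\[
w\to w'\quad\text{if}\quad\|qw'-w\|\le\eta(1+3\eta).
\]
Note that $w\to w$ for every $w\in W$. For $x\in\R^n$ and $j\in\Z$, put
\[
W_j(x):=\{w\in W\;:\;\rho(x+q^jw)\ge(\sigma-\eta^2)q^j\}.
\]
The sets $\{t>0:\rho(x+tw)\ge(\sigma-\eta^2)t\}$ have at most $M$ components, with $M$ independent of $x$ and $w$. Hence, for every $x$, the set $\Z$ splits into at most $2M|W|+1$ intervals on which $W_j(x)$ is constant. We call these intervals blocks.

Let $\gamma$ be a $\sigma$-John path from $x$. Choose $w_j\in W$ with $\|\gamma(q^j)-x-q^jw_j\|\le\eta^2q^j$. Since $\rho$ and $\gamma$ are $1$-Lipschitz and $\eta+\eta^2(1+q)\le\eta(1+3\eta)$, we have
\begin{equation}\label{walk}
w_j\in W_j(x)\quad\text{and}\quad w_j\to w_{j+1}\quad\text{for all }j\in\Z.
\end{equation}
We now simplify this sequence block by block. On a finite block $\{a,\dots,b\}$, erase the loops of the walk $w_a,\dots,w_b$, and restore its length by repeating the last vertex $w_b$. On a half-infinite block, replace all terms by the term at its finite end. If the only block is $\Z$, replace all terms by $w_0$. These operations keep the terms at the ends of the blocks and bring no new vertex into a block. So \eqref{walk} still holds. Moreover, $w_j\ne w_{j+1}$ for at most $K:=(2M|W|+1)|W|$ indices $j$.

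Define $\beta(0):=x$ and $\beta(q^j):=x+q^jw_j$, and let $\beta$ be affine on each $[q^j,q^{j+1}]$. If $w_j=w_{j+1}=w$, then $\beta(t)=x+tw$ on this interval. Thus $\beta$ is continuous on $[0,\infty)$ and has at most $N:=2K+1$ affine pieces. By \eqref{walk}, $\beta$ is $(1+3\eta)$-Lipschitz, and for $t\in[q^j,q^{j+1}]$,
\[
\rho(\beta(t))\ge\big(\sigma-\eta^2-\eta(1+3\eta)\big)q^j\ge\frac{\sigma-5\eta}{q}\,t\ge\tau(1+3\eta)t.
\]
Therefore $t\mapsto\beta(t/(1+3\eta))$ is the required path.
\end{proof}

\begin{theorem}\label{definable}
Let $S$ be definable and $0<\tau<J(\infty;S)$. Then $S$ has a definable $1$-Lipschitz description $g$ such that $\tau\le\|u\|\le1$ for all $u\in\partial g(\infty)$, and \eqref{ueb} holds with $\alpha=1/\tau$ and some $R$.
\end{theorem}

\begin{proof}
By Lemma \ref{polygon}, there are $N$ and $R_0$ such that every point of $S\setminus\B_{R_0}$ is the origin of a $\tau$-John path in $\Gamma_N$. The paths in $\Gamma_N$ are the maps
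\[
\gamma(t)=x+\sum_{i=1}^N[\min\{t,t_i\}-t_{i-1}]_+\,v_i,
\]
where $v_i\in\B$ and $0=t_0\le t_1\le\dots\le t_{N-1}<t_N=\infty$. This family is closed under translations and tails. It is also closed under locally uniform limits, since along a subsequence each $v_i$ converges in $\B$ and each $t_i$ converges in $[0,\infty]$. Hence it is stable.

Let $f$ be the $\tau$-envelope of $-\rho$ with respect to $\Gamma_N$. Then $f\le0$ on $S\setminus\B_{R_0}$, so $f$ is $1$-Lipschitz by Lemma \ref{envelope}. It is definable because the infimum runs over finitely many real parameters. Define $g$ by \eqref{gf}. By Lemma \ref{describe}, $g$ is a definable $1$-Lipschitz description that descends at rate $\tau$ outside $\B_{R_0}$. This gives the bounds on $\partial g(\infty)$. The proof of Corollary \ref{eb} applies without change and gives \eqref{ueb}.
\end{proof}

In contrast with Theorem \ref{main}, the value $\tau=J(\infty;S)$ cannot be allowed here.

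\begin{theorem}\label{nonattain}
Let $e_1,e_2$ be the standard basis of $\R^2$. Put $m(y):=\min\{\|y\|,\|y-e_1\|\}$ and $\mu(z):=1/(4+z^2)$, and consider the semialgebraic set
\[
S:=\{(y,z)\in\R^2\times\R\;:\;m(y)\ge\mu(z)\}.
\]
Then $J(\infty;S)=1$, but no semialgebraic description attains the maximum in \eqref{identity}.
\end{theorem}

\begin{proof}
\emph{Step 1. The John constant.} If $\|y\|\ge2$, the horizontal ray from $(y,z)$ pointing away from the $z$-axis is a $1$-John path. It remains to treat points with $|z|$ large. Fix $\eta\in(0,1)$. For large $|z|$, we have $\mu(z')\le\mu(z)+\eta|z'-z|$ for all $z'$. So every $(y',z')\notin S$ satisfies $m(y)-\mu(z)\le\|y-y'\|+\eta|z-z'|$, and hence
\begin{equation}\label{depth}
\rho(y,z)\ge\frac{m(y)-\mu(z)}{1+\eta}\quad\text{for all }y\in\R^2.
\end{equation}
Let $m(y)\ge\mu:=\mu(z)$. We find a planar path from $y$ with $m(\gamma(t))\ge\mu+(1-\eta)t$. By symmetry, assume that $y_1\le1/2$ and $y_2\ge0$. Note that $m=\|\cdot\|$ on the half-plane $y_1\le1/2$.

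If $\|y\|\ge\mu/\eta$, take $\gamma(t):=y+te_2$. Then
\[
\|\gamma(t)\|\ge\max\{\|y\|,t\}\ge\eta\|y\|+(1-\eta)t\ge\mu+(1-\eta)t.
\]
If $\|y\|<\mu/\eta$, follow a unit-speed logarithmic spiral with $\|\gamma(t)\|=\|y\|+(1-\eta)t$ until it meets the ray $\R_+e_2$, and then follow that ray. The spiral part stays within distance $C(\eta)\mu$ of the origin, which is less than $1/2$ for large $|z|$. So this path also has the required property.

By \eqref{depth}, $(\gamma(t),z)$ is a $\frac{1-\eta}{1+\eta}$-John path. Hence $J(\infty;S)=1$.

\emph{Step 2. An optimal description is almost concave.} Suppose that $g$ attains the maximum in \eqref{identity}. After scaling, $\|u\|=1$ for all $u\in\partial g(\infty)$. We claim that for every $\epsilon\in(0,1)$ there is $R$ such that
\begin{equation}\label{concave}
\lambda g(x_1)+(1-\lambda)g(x_2)\le g(x)+4\epsilon\|x_1-x_2\|
\end{equation}
whenever $\lambda\in[0,1]$, $x=\lambda x_1+(1-\lambda)x_2$, $\|x\|>R$ and $\|x_1-x_2\|\le1$.

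Indeed, for large $R$, the function $g$ is $(1+\epsilon^2)$-Lipschitz on $x+\B_{1/\epsilon}$, and $d(0;\partial g(\cdot))>1-\epsilon^2$ there. Put $T:=\|x_1-x_2\|/\epsilon$. Lemma \ref{paths}(i) gives a point $w$ with $\|w-x\|\le T$ and $g(w)\le g(x)-(1-\epsilon^2)T$. We have
\[
\lambda\|w-x_1\|^2+(1-\lambda)\|w-x_2\|^2=\|w-x\|^2+\lambda(1-\lambda)\|x_1-x_2\|^2\le(1+\epsilon^2)T^2.
\]
So the left side of \eqref{concave} is at most $g(w)+(1+\epsilon^2)^2T\le g(x)+4\epsilon^2T$, as claimed.

\emph{Step 3. An optimal description has uncountably many scales.} For large $z>0$, write $\mu=\mu(z)$ and
\[
\psi_z(r):=-g((\mu+r)e_1,z).
\]
This function is continuous. It vanishes at $r=0$ and at $r=1-2\mu$, since these values correspond to boundary points of $S$. The ball of radius $\mu/2$ about $(0,z)$ misses $S$, so Lemma \ref{paths}(i), with rate $1/2$, gives $g(0,z)\ge\mu/4$. Apply \eqref{concave} to $x_1=(0,z)$ and $x_2=(2\mu e_1,z)$, with $\lambda=1/2$ and $\epsilon=1/128$. This yields $\psi_z(\mu)\ge\mu/8$ for large $z$.

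Consequently, for $a\in(0,1/8)$ and large $z$, the number
\[
r_a(z):=\max\{r\in[\mu,1-2\mu]\;:\;\psi_z(r)\ge ar\}
\]
is well defined and less than $1-2\mu$. Thus $\psi_z(r_a)=ar_a$. If $0<a<b<1/8$, then $r_b\le r_a$. For any $\epsilon\in(0,1)$ and all large $z$, inequality \eqref{concave} on the segment corresponding to $[0,r_a]$ gives
\[
br_b=\psi_z(r_b)\le\frac{r_b}{r_a}\psi_z(r_a)+4\epsilon r_a=ar_b+4\epsilon r_a.
\]
Hence $r_b(z)/r_a(z)\to0$ as $z\to\infty$.

If $g$ were semialgebraic, each $r_a$ would be a positive semialgebraic function of $z$. So $r_a(z)\sim c_az^{q_a}$ with $c_a>0$ and $q_a\in\mathbb Q$. By the last paragraph, $q_b<q_a$ whenever $a<b$. Then $a\mapsto q_a$ would inject an interval into $\mathbb Q$, which is impossible.
\end{proof}

\section{Descriptions that are regular at a finite point}\label{sec5}

The same method identifies the sets that can be described locally by a Lipschitz inequality satisfying the basic constraint qualification $0\notin\partial g(\bar x)$. Let $S\subset\R^n$ be any closed set, and let $\bar x$ be a boundary point of $S$.

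\begin{definition}
The \emph{John constant of $S$ at $\bar x$}, denoted by $J(\bar x;S)$, is the supremum of all $\sigma\ge0$ for which there is $T>0$ such that every point of $S\cap(\bar x+\B_T)$ is the origin of a path with $\rho_S(\gamma(t))\ge\sigma t$ for $t\in[0,T]$.
\end{definition}

Paths from $\bar x$ itself show that $J(\bar x;S)\le1$.

\begin{theorem}\label{local}
We have
\[
J(\bar x;S)=\sup_g\, d(0;\partial g(\bar x)),
\]
where $g$ ranges over the $1$-Lipschitz functions on $\R^n$ such that $\{g\le0\}$ coincides with $S$ near $\bar x$. If $S$ is definable, the supremum over definable $g$ is the same.
\end{theorem}

\begin{proof}
Let $g$ be such a function and $0<\sigma<d(0;\partial g(\bar x))$, so that $\sigma<1$. Choose $T>0$ such that, on $\bar x+\B_{3T}$, the sets $\{g\le0\}$ and $S$ coincide and $d(0;\partial g(\cdot))>\sigma$. By Lemma \ref{paths}(i), every point of $S\cap(\bar x+\B_T)$ is the origin of a path with $g(\gamma(t))\le-\sigma t$ on $[0,T]$. Then $\gamma(t)+\sigma t\B\subset S$ for these $t$. Hence $J(\bar x;S)\ge\sigma$.

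Conversely, let $0<\tau<\kappa<\sigma<J(\bar x;S)$, and take $T$ for $\sigma$ as in the definition. Put $r:=(\sigma-\kappa)T$ and
\[
S':=S\cup\{x\;:\;\|x-\bar x\|\ge r\}.
\]
This set is closed, unbounded and different from $\R^n$, and it coincides with $S$ near $\bar x$. We claim that every $x\in S'$ is the origin of a $\kappa$-John path for $S'$. If $\|x-\bar x\|\ge r$, take the ray pointing away from $\bar x$. Otherwise, follow the given path until time $T$, at which $\|\gamma(T)-\bar x\|\ge\rho_S(\gamma(T))\ge\sigma T$. Then move radially away from $\bar x$ at unit speed. For $t\le T$ we use $\rho_{S'}\ge\rho_S$, and for $t\ge T$,
\[
\rho_{S'}(\gamma(t))\ge\sigma T+(t-T)-r\ge\kappa t.
\]
This proves the claim.

The $\tau$-envelope $f$ of $-\rho_{S'}$ is therefore nonpositive on $S'$. By Lemmas \ref{envelope} and \ref{describe}, $g:=d(\cdot;S')+\min\{f,0\}$ is a $1$-Lipschitz description of $S'$ that descends at rate $\tau$ everywhere. Hence $d(0;\partial g(\bar x))\ge\tau$. If $S$ is definable, so is $S'$. By Lemma \ref{polygon}, we may then take the envelope with respect to some $\Gamma_N$, which makes $g$ definable.
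\end{proof}

\begin{remark}
The closure of a bounded John domain has $J(\bar x;S)>0$ at every boundary point. The region bounded by the von Koch snowflake is an example; see \cite{SZ}. Near each boundary point it is thus the sublevel set of a Lipschitz function with $0\notin\partial g(\bar x)$, although its boundary is nowhere a Lipschitz graph.
\end{remark}

\end{document}
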